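\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath,bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\ff}{{\mathbb F}_2}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bD}{\mathbf D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\bra}[1]{{\langle #1 |}}
\newcommand{\ket}[1]{{| #1 \rangle}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\mainmatter

\title{Additive jammers and the extent to which Ahlswede's zero-error connection survives for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
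\titlerunning{Additive jammers and quantum zero-error capacities}
\institute{}
\maketitle

\begin{abstract}
We consider arbitrarily varying quantum channels in which the jammer applies shifts $\ket x\mapsto\ket{x+s}$ of a finite abelian group $\Gamma$. Each shift has a single Kraus operator and acts on the standard basis as a classical channel of $0$-$1$ type. Three capacities belong to such a jammer: the maximal error capacity $C$ of the classical channel, which is a zero-error capacity by a theorem of Ahlswede, the zero-error quantum capacity $Q$ of a mixture of all the allowed shifts, and the strong subspace transmission capacity $A$.\\
We determine their joint range. The closure of the set of all triples $(C,Q,A)/\log|\Gamma|$ is the tetrahedron $\max\{0,2a-1\}\le c\le q\le a$, and bit flips on qubits already generate all of it. In particular, there are sets of bit flip patterns on $N$ qubits for which $C=o(N)$, while a quantum code of block length one protects $(1/2-o(1))N$ qubits perfectly. The constant $1/2$ is optimal.\\
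Finally, we show that for these channels $2^Q$ is at most the Lov\'asz number of the classical confusability graph, and that the best rate of pure quantum codes is given by its regularized projective packing number.
\end{abstract}

\section{Introduction}
Ahlswede \cite{ahlswede} showed that Shannon's zero-error problem \cite{shannon} is a jamming problem. If a classical channel is written as a mixture of channels of $0$-$1$ type, then its zero-error capacity equals the maximal error capacity of the arbitrarily varying channel (AVC) formed by the components. Bjelakovi\'c, Boche, Jan\ss en and N\"otzel \cite{bbjn} asked whether the zero-error quantum capacity of a mixture of extremal quantum channels likewise equals the strong subspace transmission capacity of the arbitrarily varying quantum channel (AVQC) formed by the components. They refuted this with the amplitude damping channel, which is extremal and yet noisy. In the remarks following their Conjecture 1 they left open whether some weaker connection holds, and pointed to components with a single Kraus operator as a candidate.

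We examine this proposal for the jammers that are closest to Ahlswede's. The components are shifts of a finite abelian group, the main example being patterns of bit flips on $N$ qubits. They are unitary, and on the standard basis any two of their outputs are equal or perfectly distinguishable. Each such jammer defines both a classical AVC and an AVQC. Hence the common value $C$ of the two sides of Ahlswede's identity can be compared with the two sides $Q$ and $A$ of its quantum version. Our results, and their relation to earlier work, are as follows.

First, we find all relations between $C$, $Q$ and $A$ that hold up to terms of order $o(\log|\Gamma|)$. They are $0\le C\le Q\le A$ and the Gilbert--Varshamov bound $C\ge2A-\log|\Gamma|$. So the restriction to a single Kraus operator does not restore the identity, and for additive jammers these simple inequalities are exactly what remains of it.

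Second, the difficult case of this result is of independent interest. The obvious way to protect quantum states against bit flips alone is to use superpositions of the words of a classical code, and this gives $Q\ge C$. One might expect equality. We construct bit flip channels for which $Q-C$ is as large as the above inequalities permit. Classical codes of all block lengths have rate $o(N)$, whereas one use of the channel carries $(1/2-o(1))N$ qubits without error. No entanglement or other assistance is involved.

The closest earlier results known to us in the literature concern the entanglement-assisted zero-error capacity of classical channels. They are due to Leung, Man\v{c}inska, Matthews, Ozols and Roy \cite{lmmor}, Bri\"et, Buhrman and Gijswijt \cite{bbg}, and Bri\"et, Buhrman, Laurent, Piovesan and Scarpa \cite{bblps}. From them we take the idea of playing an orthogonal representation of small dimension against Haemers' rank bound \cite{haemers} over a finite field. Their bounds on the Shannon capacity are fixed positive powers of the number of vertices, which is not enough here. We need the dimension and the rank to be arbitrarily small powers at the same time. To get there we start from a graph of the type used by Frankl and Wilson \cite{fw} and Alon \cite{alon}. Linz \cite{linz} showed that such graphs combine a small rank bound with a large Lov\'asz number. A large Lov\'asz number yields approximate orthogonality in small dimension, but zero-error coding needs exact orthogonality; see \cite{theta} for the gap between the Lov\'asz number and the entanglement-assisted capacity. Our main step removes the approximation error on a subgraph of a power of the graph, at little cost in the rank bound.

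Finally, we give a positive connection. For pure codes, the zero-error quantum capacity of an additive channel is the logarithm of the regularized projective packing number \cite{roberson} of the classical confusability graph. For arbitrary codes it obeys Lov\'asz' bound \cite{lovasz} for that graph. For Shannon's pentagon this gives $Q=\frac12\log5$, while $A=\log\frac52$.

\section{Notation and Conventions}
Hilbert spaces are complex and finite dimensional. Logarithms are to base two, $H$ is the Shannon entropy, $h$ the binary entropy, $S$ the von Neumann entropy and $I_c$ the coherent information. The elementary symmetric polynomial of degree $j$ is written $E_j$, with $E_0=1$. The indicator function of the neutral element of a group is $\delta_0$.

For a graph $G$, we write $G^l$ for its $l$-th strong power, $\alpha(G)$ for its independence number and $\Theta(G):=\lim_l\alpha(G^l)^{1/l}$ for its Shannon capacity. The Lov\'asz number $\vartheta(G)$ \cite{lovasz} is the least $\lambda>0$ for which there is a real symmetric matrix $B$ with
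\begin{equation}\label{eq:theta}
B_{xx}=1,\qquad B_{xy}=0\ \text{ for distinct non-adjacent }x,y,\qquad B\ge \mathbf J/\lambda,
\end{equation}
where $\mathbf J$ is the all-ones matrix. A \emph{projective packing} of $G$ is a family of orthogonal projections $P_x$ on some $\cc^d$, indexed by the vertices, such that $P_xP_y=0$ for adjacent $x,y$. Its value is $\frac1d\sum_x\tr P_x$. The supremum of these values is the projective packing number $\alpha_p(G)$ \cite{roberson}. Tensor products of packings are packings of the strong product, so
\begin{equation}
\Theta_p(G):=\lim_{l\to\infty}\alpha_p(G^l)^{1/l}
\end{equation}
exists.

Every $f:\ff^n\to\rr$ has a unique expansion $f(z)=\sum_y\hat f(y)(-1)^{y\cdot z}$. We call $f$ \emph{positive definite} if $\hat f\ge0$. Non-negative linear combinations, products and tensor products of positive definite functions are positive definite. The \emph{degree} of a function $\ff^n\to\ff$ is its degree as a multilinear polynomial, which is at most $n$. For a finite abelian group $\Gamma$ and $F:\Gamma\to\ff$, we write $\rk F$ for the rank of the matrix $(F(x-y))_{x,y\in\Gamma}$ over $\ff$.

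\section{Definitions}
Throughout, $\Gamma$ is a finite abelian group with $|\Gamma|\ge2$, and $\bS\subset\Gamma$ is a non-empty set. We call $(\Gamma,\bS)$ an \emph{additive jammer} and put $\bD:=\bS-\bS$. Its \emph{confusability graph} $G$ has vertex set $\Gamma$, and distinct $x,y$ are adjacent if $x-y\in\bD$. The confusability graph of $(\Gamma^l,\bS^l)$ is $G^l$.

\subsection{The classical arbitrarily varying channel}
In state $s\in\bS$ the classical channel maps $x\in\Gamma$ to $x+s$.
\begin{definition}
An $(l,M)$-code consists of $M$ codewords in $\Gamma^l$ and $M$ disjoint decoding sets in $\Gamma^l$. The capacity $C(\bS)$ is the supremum of $\liminf_l\frac1l\log M_l$ over all sequences of $(l,M_l)$-codes whose error probability, maximized over messages and over $s^l\in\bS^l$, tends to zero.
\end{definition}
All these error probabilities are $0$ or $1$. This gives Ahlswede's identity \cite{ahlswede} in the form
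\begin{equation}\label{eq:ahlswede}
C(\bS)=\log\Theta(G).
\end{equation}

\subsection{The arbitrarily varying quantum channel}
Let $\hr$ have the orthonormal basis $\{\ket x\}_{x\in\Gamma}$. For $z\in\Gamma^l$ define the unitary $U_z$ on $\hr^{\otimes l}$ by $U_z\ket x=\ket{x+z}$, and let $\cn_z(\rho):=U_z\rho U_z^*$. For $\Gamma=\ff^N$ the $U_z$ are tensor products of Pauli $X$ operators and identities.

An $(l,k)$-quantum code consists of a Hilbert space $\fr$ of dimension $k$, a quantum channel $\mathcal P$ from $\fr$ to $\hr^{\otimes l}$ and a quantum channel $\mathcal R$ from $\hr^{\otimes l}$ to $\fr$. Its fidelity for a channel $\mathcal M$ on $\hr^{\otimes l}$ is the minimum of $\langle v,\mathcal R\circ\mathcal M\circ\mathcal P(\ket v\bra v)v\rangle$ over unit vectors $v\in\fr$.
\begin{definition}
The strong subspace transmission capacity $A(\bS)$ is the supremum of $\liminf_l\frac1l\log k_l$ over all sequences of $(l,k_l)$-quantum codes whose fidelity for $\cn_{s^l}$ tends to one uniformly in $s^l\in\bS^l$.
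\end{definition}
This is the quantity $\mathcal A_{\mathrm{s,det}}(\{\cn_s\}_{s\in\bS})$ of \cite{abbn,bbjn}.

\subsection{Zero-error quantum capacity}
Let $\cn:=\sum_{s\in\bS}p(s)\cn_s$, where $p$ is a strictly positive probability distribution on $\bS$.
\begin{definition}
The zero-error quantum capacity is $Q(\bS):=\lim_l\frac1l\log k_l$, where $k_l$ is the largest dimension of a code with fidelity one for $\cn^{\otimes l}$.
\end{definition}
This is the quantity $Q_0(\cn)$ of \cite{bbjn}, and the conjectured identity studied there reads $Q(\bS)=A(\bS)$. By the Knill--Laflamme theorem \cite{kl} (see also \cite{dsw}), an $(l,k)$-quantum code with fidelity one exists if and only if there is an isometry $V:\cc^k\to\hr^{\otimes l}$ with
\begin{equation}\label{eq:kl}
V^*U_zV\in\cc\eins\qquad\text{for all }z\in\bD^l.
\end{equation}
For a general encoder, one applies the theorem to $\cn^{\otimes l}\circ\mathcal P$ and takes for $V$ a multiple of a non-zero Kraus operator of $\mathcal P$. In particular, $Q(\bS)$ depends only on $\bD$.
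\begin{definition}
An isometry $V:\cc^k\to\hr^{\otimes l}$ is a \emph{pure code} of length $l$ and dimension $k$ if $V^*U_zV=0$ for all $z\in\bD^l\setminus\{0\}$. The capacity $Q_{\mathrm{pure}}(\bS)$ is defined like $Q(\bS)$, using pure codes only.
\end{definition}
Both limits exist, because both classes of codes are closed under tensor products.

\section{Main Results}
Our main result describes the joint range of the three capacities. Let
\begin{equation}
\mathcal T:=\{(c,q,a)\in\rr^3:\ \max\{0,2a-1\}\le c\le q\le a\}.
\end{equation}
This is the tetrahedron with vertices $(0,0,0)$, $(1,1,1)$, $(0,0,\frac12)$ and $(0,\frac12,\frac12)$.
\begin{theorem}[Range of the capacities]\label{thm:range}
\begin{enumerate}
\item For every additive jammer, $(C(\bS),Q(\bS),A(\bS))/\log|\Gamma|$ lies in $\mathcal T$.
\item For every $(c,q,a)\in\mathcal T$ there are sets $\bS_N\subset\ff^N$, $N\in\nn$, with
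\begin{equation}
\lim_{N\to\infty}\frac1N\big(C(\bS_N),Q(\bS_N),A(\bS_N)\big)=(c,q,a).
\end{equation}
\end{enumerate}
\end{theorem}
Thus each of the gaps $A-Q$ and $Q-C$ is at most $\frac12\log|\Gamma|$, and each bound is asymptotically attained. The substance of the theorem lies in the vertex $(0,\frac12,\frac12)$, where we obtain a little more.
\begin{theorem}\label{thm:extremal}
For every $\delta>0$ and every sufficiently large $N$ there is a set $\bS\subset\ff^N$ with $C(\bS)\le\delta N$ that admits a pure code of length one and dimension at least $2^{(1/2-\delta)N}$.
\end{theorem}
\begin{remark}
The quantity $C$ belongs to the classical channel. The quantum channel always carries $\log|\Gamma|$ classical bits in the Fourier basis, even when $Q=0$. Theorem \ref{thm:extremal} is about qubits, for which this observation is of no help.
\end{remark}
The last result relates $Q$ to parameters of the classical confusability graph.
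\begin{theorem}\label{thm:graph}
For every additive jammer,
\begin{equation}
\log\Theta_p(G)=Q_{\mathrm{pure}}(\bS)\le Q(\bS)\le\log\vartheta(G).
\end{equation}
\end{theorem}
\begin{remark}
We do not know whether $Q=Q_{\mathrm{pure}}$ for all additive jammers. Theorems \ref{thm:range} and \ref{thm:extremal} do not depend on this question.
\end{remark}

\section{Bounds on the capacities}\label{sec:bounds}
In this section we compute $A(\bS)$, prove the first part of Theorem \ref{thm:range}, and then prove Theorem \ref{thm:graph}.

We use the coding theorem of \cite[Theorem 5 and Sect.~4]{abbn}. If a finite AVQC $\mathfrak I$ has positive capacity for message transmission with deterministic codes under the average error criterion, then its strong subspace transmission capacity with deterministic codes equals
\begin{equation}\label{eq:abbn}
\lim_{l\to\infty}\frac1l\max_\rho\inf_{\mathcal M\in\conv(\mathfrak I)}I_c(\rho,\mathcal M^{\otimes l}).
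\end{equation}
Evaluating this is a standard computation for dephasing channels, cf.\ \cite{ds}.
\begin{lemma}\label{lem:A}
$A(\bS)=\log|\Gamma|-\log|\bS|$.
\end{lemma}
\begin{proof}
The $U_s$ have a common orthonormal eigenbasis $\{v_\chi\}$, indexed by the characters of $\Gamma$, with $U_sv_\chi=\chi(s)v_\chi$. Messages encoded in this basis are unaffected by the jammer, so (\ref{eq:abbn}) applies.

The $U_s$ are orthogonal in the Hilbert--Schmidt inner product. For $\mathcal M=\sum_sp(s)\cn_s$ and maximally mixed $\rho$ we therefore have $I_c(\rho,\mathcal M^{\otimes l})=l(\log|\Gamma|-H(p))$. This proves the lower bound.

For the upper bound let $p$ be uniform. Replacing $(\Gamma,\bS)$ by $(\Gamma^l,\bS^l)$, we may assume $l=1$. A dilation of $\mathcal M$ is $v_\chi\mapsto v_\chi\otimes\phi_\chi$ with $\phi_\chi:=|\bS|^{-1/2}\sum_{s\in\bS}\chi(s)\ket s$. Let $\mu(\chi):=\langle v_\chi,\rho v_\chi\rangle$. This is also the diagonal of $\mathcal M(\rho)$, so
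\begin{equation}
I_c(\rho,\mathcal M)\le H(\mu)-S\Big(\sum_\chi\mu(\chi)\ket{\phi_\chi}\bra{\phi_\chi}\Big).
\end{equation}
The right hand side is the conditional entropy of $\chi$ given the environment, and hence is concave in $\mu$. It is invariant under translations of $\mu$, since these act unitarily on the environment. So it is maximal for uniform $\mu$, where it equals $\log|\Gamma|-\log|\bS|$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:range}, part 1]
The span of an independent set of $G^l$ is a pure code, so $0\le C\le Q_{\mathrm{pure}}\le Q$ by (\ref{eq:ahlswede}). A code with fidelity one for $\cn^{\otimes l}$ has fidelity one for every $\cn_{s^l}$, so $Q\le A$. Finally, the greedy algorithm gives $\alpha(G)\ge|\Gamma|/|\bD|\ge|\Gamma|/|\bS|^2$. By Lemma \ref{lem:A} this implies $C\ge2A-\log|\Gamma|$.\qed
\end{proof}

In the next proof a projective packing provides a code that needs an additional noiseless register. We reuse this register as the memory of a convolutional encoder, in the manner of \cite{ot}, so that it has to be transmitted only once.

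\begin{proof}[of Theorem \ref{thm:graph}]
Let $V$ be a pure code of length $l$ and dimension $k$. The projections $P_x:=U_xVV^*U_x^*$, $x\in\Gamma^l$, form a projective packing of $G^l$ with value $k$. Thus $Q_{\mathrm{pure}}\le\log\Theta_p(G)$.

For the reverse inequality we may assume that $G$ is not complete, since otherwise $\Theta_p(G)=1$. Let $\{P_x\}$ be a projective packing of $G^l$ on $\cc^d$, and let $k\ge1$ be the integer part of its value. The subspace $\bigoplus_x\ket x\otimes\ran P_x$ of $\hr^{\otimes l}\otimes\cc^d$ has dimension at least $dk$. Let $W$ be an isometry from $\cc^d\otimes\cc^k$ into it. Then
\begin{equation}\label{eq:memory}
W^*(U_z\otimes\eins)W=\delta_0(z)\eins\qquad(z\in\bD^l).
\end{equation}
Define isometries $W_j:\cc^d\otimes(\cc^k)^{\otimes j}\to\hr^{\otimes lj}\otimes\cc^d$ by
\begin{equation}
W_1:=W,\qquad W_{j+1}:=(\eins_{\hr^{\otimes lj}}\otimes W)(W_j\otimes\eins_{\cc^k}).
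\end{equation}
For $z\in\bD^{lj}$ and $z'\in\bD^l$, equation (\ref{eq:memory}) gives
\begin{equation}
W_{j+1}^*(U_z\otimes U_{z'}\otimes\eins)W_{j+1}=\delta_0(z')\,\big(W_j^*(U_z\otimes\eins)W_j\big)\otimes\eins.
\end{equation}
By induction, $W_j^*(U_z\otimes\eins)W_j=\delta_0(z)\eins$ for all $z\in\bD^{lj}$.

As $\alpha(G)\ge2$, there is a pure code $T$ of dimension $d$ and some length $l_0$. Then $(\eins\otimes T)W_j$ is a pure code of length $lj+l_0$ and dimension $dk^j$. Letting $j\to\infty$ gives $Q_{\mathrm{pure}}\ge\frac1l\log k$. The packing can be chosen with $k\ge\alpha_p(G^l)/4$, and $l\to\infty$ yields $Q_{\mathrm{pure}}\ge\log\Theta_p(G)$.

It remains to bound $Q$. Let $B$ satisfy (\ref{eq:theta}) with $\lambda=\vartheta(G)$. After averaging over translations, $B$ is a linear combination of the $U_z$, $z\in\bD$. For a character $\chi$ of $\Gamma^l$, let $Z_\chi\ket x:=\chi(x)\ket x$ and $w_\chi:=\sum_x\chi(x)\ket x$. The operator $B_\chi:=Z_\chi B^{\otimes l}Z_\chi^*$ is a linear combination of the $U_z$, $z\in\bD^l$, and it satisfies $B_\chi\ge\lambda^{-l}\ket{w_\chi}\bra{w_\chi}$.

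Let $V:\cc^k\to\hr^{\otimes l}$ satisfy (\ref{eq:kl}). Then $V^*B_\chi V=\beta_\chi\eins$ for a number $\beta_\chi$, and
\begin{equation}
\beta_\chi\ge\lambda^{-l}\|V^*w_\chi\|^2.
\end{equation}
Averaged over $\chi$, both $B_\chi$ and $\ket{w_\chi}\bra{w_\chi}$ become the identity. Hence $1\ge\lambda^{-l}k$.\qed
\end{proof}
\begin{remark}
For $\Gamma=\mathbb Z_5$ and $\bS=\{0,1\}$, the graph $G$ is the pentagon, and $\Theta(G)=\vartheta(G)=\sqrt5$ by \cite{lovasz}. Therefore $C=Q=\frac12\log5<\log\frac52=A$. So two commuting unitaries already refute the single Kraus operator version of \cite[Conjecture 1]{bbjn}.
\end{remark}

\section{Bit flip jammers}\label{sec:construction}
We now prove Theorem \ref{thm:extremal} and the second part of Theorem \ref{thm:range}. In Subsection \ref{subsec:functions} we construct two functions on $\ff^n$ whose supports meet only in the origin. One has small degree over $\ff$ and will limit classical codes. The other is positive definite with few Fourier coefficients and will define a quantum code. Subsection \ref{subsec:jammer} turns this pair into a jammer, and Subsection \ref{subsec:fill} fills the tetrahedron.

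\subsection{Two functions with almost disjoint supports}\label{subsec:functions}
\begin{proposition}\label{prop:pair}
For every $\eps>0$ there are arbitrarily large $n$ for which there exist a set $\bZ\subset\ff^n$ containing $0$ and a positive definite function $K:\ff^n\to\rr$ such that
\begin{enumerate}
\item the indicator function of $\bZ$ has degree at most $\eps n$ over $\ff$,
\item $|\supp\hat K|\le2^{\eps n}$,
\item $K(0)=1$, and $K(z)=0$ for all $z\in\bZ\setminus\{0\}$.
\end{enumerate}
\end{proposition}
We need three lemmata. The first is well known.
\begin{lemma}\label{lem:lucas}
Let $P$ be a power of two. The indicator function of the binary words of a given length whose weight is divisible by $P$ has degree less than $P$.
\end{lemma}
\begin{proof}
On a word of weight $w$, the polynomial $E_{2^j}$ takes the value $\binom w{2^j}$. By Lucas' theorem this is congruent modulo two to the $j$-th binary digit of $w$. So the indicator function is $\prod_{2^j<P}(1+E_{2^j})$.\qed
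\end{proof}

Fix a power of two $r\ge2$. For $b\in\nn$ put $m:=r^2b$, and regard $u\in\ff^m$ as a word of $r^2$ symbols $u_i\in\ff^b$. Let $w(u)$ be the number of non-zero symbols, and put
\begin{equation}
\bY:=\{u\in\ff^m:\ r\text{ divides }w(u)\},\qquad\beta:=2^{-2m/r}.
\end{equation}
By Lemma \ref{lem:lucas}, the indicator function of $\bY$ has degree at most $rb=m/r$. The next lemma says that the Cayley graph defined by $\bY$ has a large Lov\'asz number. It is an analogue, for words over a large alphabet, of an estimate of Linz \cite{linz} for set systems.
\begin{lemma}\label{lem:base}
If $b$ is sufficiently large, there is a positive definite $g:\ff^m\to\rr$ with $g(0)=1$ and $\hat g(0)\ge\beta$ that vanishes on $\bY\setminus\{0\}$.
\end{lemma}
\begin{proof}
The function $\sigma:=\delta_0-2^{-b}$ is positive definite on $\ff^b$. For $w\in\{r,2r,\ldots,r^2\}$ define the positive definite function
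\begin{equation}
f_w(u):=E_{r^2-w+1}\big(\sigma(u_1),\ldots,\sigma(u_{r^2})\big).
\end{equation}
Suppose that $w(u)=w$. Then $r^2-w$ of the arguments equal $1-2^{-b}$, and the other $w$ equal $-2^{-b}$. Every monomial contains at least one argument of the second kind, and exactly $w$ monomials contain only one. Thus $f_w(u)=-\gamma_w$, where $\gamma_w$ does not depend on $u$ and $\gamma_w=w2^{-b}+O(4^{-b})$ as $b\to\infty$.

For large $b$ we have $\gamma_w\ge2^{-b}$ and $f_w(0)+\gamma_w\le2^{r^2+1}\le2^b$. Put
\begin{equation}
g:=\prod_{w\in\{r,2r,\ldots,r^2\}}\frac{f_w+\gamma_w}{f_w(0)+\gamma_w}.
\end{equation}
Each of the $r$ factors is positive definite, with constant Fourier coefficient at least $4^{-b}$. Hence $\hat g(0)\ge4^{-rb}=\beta$. The other properties hold by construction.\qed
\end{proof}
The function $g$ has far too many Fourier coefficients. We thin them out by random sampling, as in \cite{bs}. The zeros of $g$ are lost in this step, but we can keep the values small and positive.
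\begin{lemma}\label{lem:sparse}
If $b$ is sufficiently large, there are a positive definite $\varphi:\ff^m\to\mathbb Q$ and a transcendental number $t>0$ such that $\psi:=\varphi+t$ satisfies
\begin{equation}\label{eq:psi}
|\supp\hat\psi|\le2^{5m/r}\qquad\text{and}\qquad0<\psi(u)<t/r\quad(u\in\bY\setminus\{0\}).
\end{equation}
\end{lemma}
\begin{proof}
Write $g=\beta+(1-\beta)g'$. By Lemma \ref{lem:base}, $\hat g'$ is a probability distribution. Let $\eta:=\beta/(4r)$ and $\nu:=\lceil2(m+1)\eta^{-2}\rceil$. Draw $y_1,\ldots,y_\nu$ independently from $\hat g'$ and put
\begin{equation}
\varphi(u):=\frac{1-\beta}\nu\sum_{i=1}^\nu(-1)^{y_i\cdot u}.
\end{equation}
This function is positive definite and rational valued, and its expectation is $g-\beta$. By Hoeffding's inequality, the probability that it differs from $g-\beta$ by more than $\eta$ at some point is at most $2^m\cdot2e^{-\nu\eta^2/2}<1$. Fix an outcome for which this does not happen. Then $|\varphi+\beta|\le\eta$ on $\bY\setminus\{0\}$.

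Choose a transcendental $t\in(\beta+\eta,\beta+2\eta)$. On $\bY\setminus\{0\}$ we get $0<\psi<3\eta<t/r$. Finally,
\begin{equation}
|\supp\hat\psi|\le\nu+1\le32r^2(m+1)2^{4m/r}+2,
\end{equation}
which is at most $2^{5m/r}$ for large $b$.\qed
\end{proof}

We now restore exact zeros by passing to long words over the alphabet $\bY$. Divisibility conditions of small degree confine these words to a number of types that does not grow with the length. The smallness of $\psi$ then allows us to cancel all of these types by one positive combination.

\begin{proof}[of Proposition \ref{prop:pair}]
Choose $r\ge5/\eps$, and fix $b,\varphi,t,\psi$ as in Lemma \ref{lem:sparse}. Put $R:=r2^m$. Let $L\ge R$ be a power of two and $n:=Lm$. From now on only $L$ varies.

\emph{The set $\bZ$.} Let $\bZ$ consist of the words $z=(z_1,\ldots,z_L)\in(\ff^m)^L$ such that
\begin{enumerate}
\item[(a)] $z_i\in\bY$ for all $i$,
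\item[(b)] the number of $i$ with $z_i\ne0$ is divisible by $L/r$,
\item[(c)] for each $u\in\bY\setminus\{0\}$, the number of $i$ with $z_i=u$ is divisible by $L/R$.
\end{enumerate}
Clearly $0\in\bZ$. The indicator function of (a) has degree at most $Lm/r$. Every $\ff$-valued function of a single $z_i$ has degree at most $m$. So, by Lemma \ref{lem:lucas}, the indicator functions of (b) and (c) have degrees at most $(L/r)m$ and $2^m(L/R)m$. The total is $3n/r\le\eps n$.

\emph{A negative statistic.} Let $\Pi$ be the set of probability distributions $\pi$ on $\bY$ whose values are integer multiples of $1/R$ and which satisfy $\pi(0)\le1-1/r$. This finite set does not depend on $L$. It is exactly the set of types $\pi_z$ of the words $z\in\bZ\setminus\{0\}$. As $\psi>0$ on $\bY$, we may define
\begin{equation}
\tau(u):=\frac{\varphi(u)}{\psi(u)}=1-\frac t{\varphi(u)+t}\quad(u\in\bY),\qquad\lambda(\pi):=\sum_{u\in\bY}\pi(u)\tau(u).
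\end{equation}
We have $\tau(0)<1$, and $\tau(u)<1-r$ for $u\ne0$ by (\ref{eq:psi}). Therefore
\begin{equation}\label{eq:negative}
\lambda(\pi)<1-r(1-\pi(0))\le0\qquad(\pi\in\Pi).
\end{equation}

Moreover, $\lambda(\pi)$ determines the distribution of $\varphi$ under $\pi$, and hence that of $\tau$. Indeed, let $\lambda(\pi)=\lambda(\pi')$ and put $d_v:=\pi(\varphi=v)-\pi'(\varphi=v)$ for $v\in\varphi(\bY)$. The rational function $\sum_vd_v/(v+X)$ has rational coefficients and vanishes at the transcendental point $X=t$. So it vanishes identically, and all its residues $d_v$ are zero.

Let $\lambda_1,\ldots,\lambda_J$ be the distinct values of $\lambda$ on $\Pi$, and assume $L\ge J$.

\emph{The function $K$.} For $0\le j\le J$ define
\begin{equation}
K_j(z):=\binom Lj^{-1}\sum_{\substack{I\subset\{1,\ldots,L\}\\|I|=j}}\ \prod_{i\in I}\varphi(z_i)\prod_{i\notin I}\psi(z_i)\qquad(z\in\ff^n).
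\end{equation}
Each $K_j$ is positive definite. Since $\supp\hat\varphi\subset\supp\hat\psi$, all $\hat K_j$ are supported in the same set $(\supp\hat\psi)^L$, which has at most $2^{5n/r}\le2^{\eps n}$ elements.

If $z\in\bZ\setminus\{0\}$ and $\lambda(\pi_z)=\lambda_k$, then
\begin{equation}\label{eq:factor}
K_j(z)=a^{(L)}_{kj}\prod_{i=1}^L\psi(z_i),\qquad a^{(L)}_{kj}:=\binom Lj^{-1}E_j\big(\tau(z_1),\ldots,\tau(z_L)\big).
\end{equation}
By the preceding step, $\lambda_k$ and $L$ determine the multiset of the numbers $\tau(z_i)$. So $a^{(L)}_{kj}$ depends only on $k$, $j$ and $L$.

The number $a^{(L)}_{kj}$ is the expected product of $j$ of the $\tau(z_i)$, drawn without replacement. With replacement the expectation would be $\lambda_k^j$, and an index would repeat with probability at most $j^2/L$. Since $\tau$ does not depend on $L$, it follows that
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}a^{(L)}_{kj}=\lambda_k^j.
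\end{equation}
Consider the linear system
\begin{equation}\label{eq:system}
\sum_{j=0}^{J-1}a^{(L)}_{kj}c_j=-a^{(L)}_{kJ}\qquad(k=1,\ldots,J).
\end{equation}
By (\ref{eq:limit}), its matrix converges to an invertible Vandermonde matrix. The solution of the limiting system is given by
\begin{equation}
X^J+\sum_{j=0}^{J-1}c_jX^j=\prod_{k=1}^J(X-\lambda_k),
\end{equation}
and all these coefficients are strictly positive by (\ref{eq:negative}). Hence, for every sufficiently large $L$, the system (\ref{eq:system}) has a solution with $c_0,\ldots,c_{J-1}>0$.

With this solution, $K_J+\sum_{j<J}c_jK_j$ is positive definite. It vanishes on $\bZ\setminus\{0\}$ by (\ref{eq:factor}) and (\ref{eq:system}), and its value at the origin is at least $c_0\psi(0)^L>0$. Dividing by that value gives $K$.\qed
\end{proof}

\subsection{The extremal jammer}\label{subsec:jammer}
We use Haemers' bound in the following form.
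\begin{lemma}[\cite{haemers}]\label{lem:haemers}
If $F:\Gamma\to\ff$ vanishes outside $\bD$ and $F(0)=1$, then $C(\bS)\le\log\rk F$.
\end{lemma}
\begin{proof}
The $l$-th tensor power of the matrix $(F(x-y))_{x,y}$ restricts to an identity matrix on every independent set of $G^l$. So $\alpha(G^l)\le(\rk F)^l$.\qed
\end{proof}
We say that such an $F$ \emph{fits} $\bS$.

The set $\bZ$ need not be a difference set. We remedy this with a second register, which is responsible for the factor $1/2$. A small third register holds a quantum tag that separates confusable words, as in exact one-way protocols for promise equality problems \cite{dewolf}.
\begin{lemma}\label{lem:jammer}
For every $\delta>0$ there are $N_1\in\nn$ and $\bS_1\subset\ff^{N_1}$ such that
\begin{enumerate}
\item some function $F$ with $\log\rk F\le\delta N_1$ fits $\bS_1$,
\item $\bS_1$ admits a pure code of length one and dimension at least $2^{(1/2-\delta)N_1}$.
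\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eps\in(0,\frac12)$, and take $n\ge2$, $\bZ$ and $K$ from Proposition \ref{prop:pair}. Put
\begin{equation}
n':=n+\lceil\log8n\rceil,\qquad n'':=\lceil\eps n\rceil,\qquad N_1:=n+n'+n''.
\end{equation}

There is a map $\kappa:\ff^{n'}\to\ff^n$ such that $y\mapsto\kappa(y)+\kappa(y+y')$ is surjective for every $y'\ne0$. To see this, choose $\kappa$ uniformly at random. For fixed $y'$, the values on the $2^{n'-1}$ pairs $\{y,y+y'\}$ are independent and uniform. They miss a given point with probability at most $e^{-4n}$, and $2^{n+n'}e^{-4n}\le16n\,4^ne^{-4n}<1$.

Let $\zeta:\ff^{n'}\to\bZ$ be any surjection, and define
\begin{equation}
\bS_1:=\bigcup_{y\in\ff^{n'}}\big\{(\kappa(y),y,0),\ (\kappa(y)+\zeta(y),y,0)\big\}\subset\ff^n\times\ff^{n'}\times\ff^{n''}.
\end{equation}
Its difference set is
\begin{equation}\label{eq:differences}
\bD_1=\{(z,0,0):z\in\bZ\}\ \cup\ \{(z,y,0):z\in\ff^n,\ y\ne0\}.
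\end{equation}

Let $M$ be the indicator function of $\bZ$. By (\ref{eq:differences}), $F(z,y,v):=M(z)\delta_0(v)$ fits $\bS_1$. Every row of the matrix $(M(x+x'))_{x,x'}$ is a polynomial of degree at most $\eps n$ in $x'$. Hence $\rk M\le\sum_{i\le\eps n}\binom ni\le2^{nh(\eps)}$, and
\begin{equation}\label{eq:rank}
\log\rk F\le nh(\eps)+n''.
\end{equation}

For the quantum code, choose an injection $\iota:\supp\hat K\to\ff^{n''}$ and put, for $x\in\ff^n$,
\begin{equation}
\xi_x:=\sum_{w\in\supp\hat K}\sqrt{\hat K(w)}\,(-1)^{w\cdot x}\ket{\iota(w)},\qquad V\ket x:=\ket x\otimes\ket0\otimes\xi_x.
\end{equation}
Then $\langle\xi_{x'},\xi_x\rangle=K(x+x')$, and $V$ is an isometry on a space of dimension $2^n$. If $y\ne0$, the second register shows that $V^*U_{(z,y,0)}V=0$. If $z\in\bZ\setminus\{0\}$, then
\begin{equation}
\bra{x'}V^*U_{(z,0,0)}V\ket x=\delta_0(x+x'+z)K(z)=0.
\end{equation}
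So $V$ is a pure code.

For fixed $\eps$ we have $N_1/n\to2+\eps$ as $n\to\infty$. In view of (\ref{eq:rank}), both claims follow by taking first $\eps$ small and then $n$ large.\qed
\end{proof}

\subsection{Filling the tetrahedron}\label{subsec:fill}
\begin{proof}[of Theorem \ref{thm:range}, part 2, and of Theorem \ref{thm:extremal}]
Let $(c,q,a)\in\mathcal T$ and $\delta>0$. Take $N_1$, $\bS_1$ and $F$ from Lemma \ref{lem:jammer}. By Lemma \ref{lem:haemers} and the first part of Theorem \ref{thm:range},
\begin{equation}\label{eq:A1}
(\tfrac12-\delta)N_1\le Q(\bS_1)\le A(\bS_1)\le\tfrac12(N_1+C(\bS_1))\le(\tfrac12+\delta)N_1.
\end{equation}
For $N\in\nn$ put
\begin{equation}
n_0:=\lfloor cN\rfloor,\qquad j:=\lfloor2(q-c)N/N_1\rfloor,\qquad i:=\lfloor(a-q)N\rfloor,
\end{equation}
and $n_3:=N-n_0-jN_1-2i$. We have $n_3\ge0$ because $2a-c\le1$. The set
\begin{equation}
\bS_2:=(\ff^i\times\{0\})\cup(\{0\}\times\ff^i)
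\end{equation}
has $2^{i+1}-1$ elements, and its difference set is all of $\ff^{2i}$. Define
\begin{equation}
\bS:=\{0\}\times\bS_1^j\times\bS_2\times\ff^{n_3}\ \subset\ \ff^{n_0}\times\ff^{jN_1}\times\ff^{2i}\times\ff^{n_3}=\ff^N.
\end{equation}

The first factor is noiseless, and the function $\delta_0\otimes F^{\otimes j}\otimes1\otimes1$ fits $\bS$. Therefore
\begin{equation}\label{eq:C}
n_0\le C(\bS)\le n_0+\delta jN_1.
\end{equation}
Use the whole space on the first factor, $j$ copies of the code of Lemma \ref{lem:jammer} on the second, and a single basis vector on the remaining two. This is a pure code of length one, and the logarithm of its dimension is at least $n_0+(\frac12-\delta)jN_1$.

On the other hand, $\bS':=\{0\}\times\bS_1^j\times\ff^{2i+n_3}$ has the same difference set as $\bS$, so $Q(\bS)=Q(\bS')\le A(\bS')$. With Lemma \ref{lem:A} we obtain
\begin{align}
n_0+(\tfrac12-\delta)jN_1&\le Q(\bS)\le n_0+jA(\bS_1),\label{eq:Q}\\
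n_0+jA(\bS_1)+i-1&\le A(\bS)\le n_0+jA(\bS_1)+i.\label{eq:A}
\end{align}

As $N\to\infty$, we have $n_0/N\to c$, $jN_1/N\to2(q-c)\le1$ and $i/N\to a-q$. By (\ref{eq:A1}) and (\ref{eq:C})--(\ref{eq:A}), each coordinate of $(C(\bS),Q(\bS),A(\bS))/N$ is within $2\delta$ of the corresponding coordinate of $(c,q,a)$ for all sufficiently large $N$. Letting $\delta$ tend to zero sufficiently slowly with $N$ proves the second part of Theorem \ref{thm:range}.

The lower bound in (\ref{eq:Q}) comes from a pure code of length one. So the case $(c,q,a)=(0,\frac12,\frac12)$, with $\delta/2$ in place of $\delta$, proves Theorem \ref{thm:extremal}.\qed
\end{proof}
\begin{remark}
The proof of Proposition \ref{prop:pair} needs $L$ to be large compared with the number of types in $\Pi$, so the examples are very large. We have not determined how fast $C(\bS)/N$ can tend to zero while $Q(\bS)/N$ tends to $1/2$.
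\end{remark}

\end{document}
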